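# Quasi-Optimization Problems: Generic Structure of Solutions and Rigidity of Well-Posedness

Claude

*Autonomous unpublished manuscript*

**Abstract** We study quasi-optimization problems in a reflexive Banach space. The constraint map is fixed, convex-valued and weakly Mosco continuous, and all its values meet one bounded set. The cost is a fixed convex energy plus a convex term, both bounded on bounded sets. The second term is generic in the sense of Baire for uniform convergence on bounded sets. First, we show that generalized well-posedness is generic. Then we prove that, for a generic cost, every isolated solution comes from an ordinary minimization problem whose feasible set is the same for all nearby costs. Furthermore, unique solvability holds for a dense set of costs if and only if the problem generically coincides with minimization over one fixed closed convex set. Finally, we treat implicit obstacle problems in $H_0^1$ in dimension at least two, whose obstacle map is a bounded, completely continuous, strictly increasing contraction. However small its Lipschitz constant, the Dirichlet energy plus a generic convex term has uncountably many solutions, none of them isolated.

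**Keywords** Quasi-optimization problem · Generic well-posedness · Rigidity · Isolated solution · Implicit obstacle problem

**Mathematics Subject Classification** 49K40 · 49J53 · 49J40 · 54E52

## 1 Introduction

Obstacles that yield under load, games with shared resources and many other equilibrium models have feasible sets that depend on the unknown state. Solvability of such problems is understood in considerable generality. Cotrina-Zúñiga [5] obtained existence results for quasi-optimization from the theory of quasi-equilibria, and Kanzow-Steck [11] treated quasi-variational inequalities under weak Mosco continuity. Uniqueness is known in much narrower settings. Nesterov-Scrimali [13] and Wachsmuth [18] proved it for strongly monotone Lipschitz operators when the constraint moves slowly in relation to the condition number of the operator. Another line of work avoids the moving constraint altogether. Harker [9], Aussel-Sagratella [3] and Aussel-Chaipunya [2] found structural conditions under which solutions can be obtained from ordinary variational inequalities.

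Let $W$ be a real reflexive Banach space, let $D\subset W$ be nonempty, closed and convex, and let $C:D\rightrightarrows D$. Denote by $\Gamma$ the space of convex functions $W\to\mathbb R$ that are bounded on bounded sets, with the topology of uniform convergence on bounded sets. We fix an energy $E\in\Gamma$, which may be zero, and write $\hat J=E+J$.

**Problem 1.1** Given $J\in\Gamma$, find $x\in D$ such that
$$x\in C(x)\quad\text{and}\quad \hat J(x)=\min_{y\in C(x)}\hat J(y).$$

We denote its solution set by $\mathbb S(J)$. Zeng-Nie-Vetro [20] proved existence theorems for this problem, defined its well-posedness and generalized well-posedness, and characterized both through the size of the sets of approximate solutions. Their characterizations leave open which constraint maps actually produce well-posed problems.

For a constant constraint map the answer is classical: well-posedness is generic, that is, it holds on a residual set of costs. See Lucchetti-Patrone [12], Beer-Lucchetti [4] and Ioffe-Zaslavski [10]. Recent principles of this kind cover parametric minimization (Topalova-Zlateva [15]) and sup-inf problems (Gaumont-Kamburova-Revalski [8]). Fixed point problems behave differently, since a typical continuous self-map of a convex body has a Cantor set of fixed points (Zamfirescu [19]). That result perturbs the whole map, however, and does not decide what happens for a given $C$ when only the cost varies.

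We answer this question under hypothesis (H) of Section 2. It covers the constraint maps of all three existence theorems in [20] and requires no differentiability or Lipschitz continuity. The results are as follows.

- Generalized well-posedness is generic (Theorem 3.1).
- For generic $J$, a solution is isolated exactly when, near that solution and for nearby generic costs, Problem 1.1 is a uniquely solvable minimization problem over a fixed closed set. The set can be taken convex if $E=0$ (Theorem 3.2).
- Unique solvability is dense exactly when Problem 1.1 generically coincides with minimization over one closed convex set (Theorem 3.3).

Thus generic well-posedness in $\Gamma$ characterizes ordinary convex optimization among these quasi-optimization problems. The reduction to a variational inequality, known from [2, 3, 9] under sufficient conditions, turns out to be necessary for it. To our knowledge, Theorems 3.2 and 3.3 are new even in finite dimension. As an application, Theorems 3.4 and 3.5 show that broad classes of implicit obstacle problems generically have no isolated solution, even with a fixed strongly convex energy and arbitrarily weak coupling.

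Several ideas in the proof have antecedents. Stable solutions are modeled on the essential fixed points of Fort [6]. Building a convex function as a maximum of prescribed local pieces recalls Afriat [1]. The passage from a two-point monotonicity inequality to global optimality resembles the theorem of Saks-Yu [14] in mechanism design; here it is made possible by the invariance of Problem 1.1 under scaling of the cost. The final convexity step is akin to the proof that suns in smooth spaces are convex [17].

Section 2 collects notation and tools. Section 3 treats, in turn, generic stability, rigidity and applications. Section 4 summarizes the results and their scope.

## 2 Preliminaries

We write $B(x,r)$ for a closed ball, $N_K$ for the normal cone of a convex set $K$, and $\mu$ for the Kuratowski measure of noncompactness. We put $d(x,\emptyset)=\infty$ and $\|J\|_R=\sup_{B(0,R)}|J|$.

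The space $\Gamma$ is completely metrizable, and the sets $\{H:\|H-J\|_R<r\}$ form a neighborhood base at $J$. Its members are Lipschitz on bounded sets. It is closed under sums, positive multiples and finite maxima.

The following hypothesis is in force throughout.

**(H)** The values of $C$ are nonempty, closed and convex, and all of them meet some fixed ball $B(0,R_0)$. Moreover, whenever $x_n\rightharpoonup x$ in $D$:

- if $y_n\in C(x_n)$ and $y_n\rightharpoonup y$, then $y\in C(x)$;
- each $y\in C(x)$ is the strong limit of some $y_n\in C(x_n)$.

The condition involving $R_0$ holds if $D$ is bounded or if the values of $C$ have a common point.

**Definition 2.1** For $\varepsilon\ge0$, let
$$\mathcal M_J(\varepsilon)=\Big\{x\in D:\ d(x,C(x))\le\varepsilon,\ \ \hat J(x)\le\inf_{C(x)}\hat J+\varepsilon\Big\},$$
so that $\mathcal M_J(0)=\mathbb S(J)$. Following [20], Problem 1.1 is *strongly well-posed in the generalized sense* if it is solvable and every sequence $x_n\in\mathcal M_J(\varepsilon_n)$ with $\varepsilon_n\to0$ has a subsequence converging strongly to a solution. It is *strongly well-posed* if, in addition, the solution is unique.

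**Definition 2.2** A solution $x\in\mathbb S(J)$ is *stable for $J$* if $d(x,\mathbb S(J_n))\to0$ whenever $J_n\to J$ in $\Gamma$.

We use two classical theorems.

**Theorem 2.1** (Kluge; see [20, Theorem 2.1]) *A map $D\rightrightarrows D$ with nonempty closed convex values, bounded range and sequentially weakly closed graph has a fixed point.*

**Theorem 2.2** (Fort [7]) *An upper semicontinuous map from a Baire space into the nonempty compact subsets of a metric space is lower semicontinuous at every point of some dense $G_\delta$ set.*

Our notions are invariant under equivalent renorming. By Troyanski's theorem [16], we may therefore assume that the norm is locally uniformly convex and Gâteaux differentiable away from $0$. Then $\|\cdot\|^2$ is strictly convex, and $x_n\rightharpoonup x$ together with $\|x_n\|\to\|x\|$ implies $x_n\to x$. We shall work with the convex set
$$\Sigma=\{H+\eta\|\cdot\|^2:\ H\in\Gamma,\ \eta>0\}.$$

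For $H\in\Gamma$, $x\in W$ and $\rho>0$, define the localization
$$H^{x,\rho}(y)=\sup\{H(z)+\langle\xi,y-z\rangle:\ z\in B(x,\rho),\ \xi\in\partial H(z)\}.$$
It belongs to $\Gamma$, lies below $H$, and equals $H$ on $B(x,\rho)$.

**Lemma 2.1** *The Gâteaux differentiable members of $\Sigma$ are dense in $\Gamma$. Moreover, for $H\in\Gamma$, $x,y\in W$ and $0<t\le1$,*
$$\lim_{\rho\downarrow0}H^{x,\rho}(y)\le H(x)+\frac{H(x+t(y-x))-H(x)}{t}.\tag{1}$$

*Proof* The convex functions $H_k(x)=\min_y\{H(y)+k\|x-y\|^2\}$ satisfy
$$H(x)-\|\xi\|^2/(4k)\le H_k(x)\le H(x)\quad\text{for }\xi\in\partial H(x).$$
Hence $H_k\to H$ in $\Gamma$. At each point, $H_k$ is touched from above by a Gâteaux differentiable function, so it is Gâteaux differentiable. The functions $H_k+\|\cdot\|^2/k$ prove the first assertion.

Let $L$ be a Lipschitz constant of $H$ near $x$. For small $\rho$, every affine function $\ell$ in the definition of $H^{x,\rho}$ satisfies $\ell(x)\ge H(x)-2L\rho$. Consequently,
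$$t\ell(y)\le H(x+t(y-x))-(1-t)(H(x)-2L\rho),$$
which gives (1). □

## 3 Main Results

We first show that generic costs have only stable solutions and that stability depends only on the cost near the solution. We then combine these facts to prove the rigidity theorems, and finally apply them to concrete constraints.

### 3.1 Existence, Generalized Well-Posedness and Stability

Let $\Gamma_c$ consist of all $J\in\Gamma$ such that $\hat J$ is coercive and $\mu(\mathcal M_J(\varepsilon))\to0$ as $\varepsilon\downarrow0$.

**Lemma 3.1**

*(i) If $J_n\to J$, $\varepsilon_n\to0$, $x_n\in\mathcal M_{J_n}(\varepsilon_n)$ and $x_n\rightharpoonup x$, then $x\in\mathbb S(J)$ and $\hat J(x_n)\to\hat J(x)$.*

*(ii) If $J\in\Gamma_c$ and $J_n\to J$, then $\mathbb S(J_n)\ne\emptyset$ for large $n$. Every sequence $x_n\in\mathcal M_{J_n}(\varepsilon_n)$ with $\varepsilon_n\to0$ then has a subsequence converging strongly to a point of $\mathbb S(J)$.*

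*(iii) The set $\Gamma_c$ is a $G_\delta$ set containing $\Sigma$.*

*Proof* (i) There are points of $C(x_n)$ whose distance to $x_n$ tends to zero, so $x\in C(x)$. Given $y\in C(x)$, choose $y_n\in C(x_n)$ with $y_n\to y$. Weak lower semicontinuity gives
$$\hat J(x)\le\liminf\hat J(x_n)\le\limsup\hat J(x_n)\le\lim\big(\hat J_n(y_n)+\varepsilon_n\big)=\hat J(y).$$
Thus $x$ is a solution. The choice $y=x$ gives convergence of the values.

(ii) Suppose for the moment only that $\hat J$ is coercive. Choose $R>R_0$ with
$$\inf_{\|y\|=R}\hat J(y)>\sup_{B(0,R_0)}\hat J+1.$$
The same inequality holds for $\hat H$ when $H$ is near $J$. By convexity along rays, $\hat H$ is then coercive and exceeds $\sup_{B(0,R_0)}\hat H+1$ outside $B(0,R)$. Its minimizers on each $C(x)$ therefore exist and lie in $B(0,R)$, and so does $\mathcal M_H(1)$. It follows that
$$\mathcal M_H(\varepsilon)\subset\mathcal M_J(\varepsilon+2\|H-J\|_R),\qquad0\le\varepsilon\le1.\tag{2}$$
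The comparison used in (i) shows that $x\mapsto\operatorname{argmin}_{C(x)}\hat H$ has a sequentially weakly closed graph. As in [20], Theorem 2.1 yields $\mathbb S(H)\ne\emptyset$.

If $J\in\Gamma_c$, then (2) shows that the sequence $(x_n)$ is relatively compact, and (i) applies.

(iii) By the preceding argument, for each $k$ the set of $J$ such that $\hat J$ is coercive and $\mu(\mathcal M_J(\varepsilon))<1/k$ for some $\varepsilon>0$ is open. The intersection of these sets is $\Gamma_c$.

Let $J=H+\eta\|\cdot\|^2\in\Sigma$. Then $\hat J$ is coercive, so any sequence $x_n\in\mathcal M_J(\varepsilon_n)$ with $\varepsilon_n\to0$ has a subsequence converging weakly to some $x$. By (i) and the weak lower semicontinuity of $\hat H$ and of the norm, $\|x_n\|\to\|x\|$ along this subsequence. The convergence is therefore strong. Hence $\mathbb S(J)$ is compact, and each of its neighborhoods contains $\mathcal M_J(\varepsilon)$ for small $\varepsilon$. Thus $J\in\Gamma_c$. □

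**Lemma 3.2**

*(i) Let $\mathcal A\subset\Gamma$ be dense. If $d(x,\mathbb S(G_n))\to0$ for every sequence $G_n\to J$ with $G_n\in\mathcal A$, then $x$ is a stable solution for $J$.*

*(ii) If $x$ is stable for $J$, and $H\in\Gamma$ differs from $J$ by a constant near $x$, then $x$ is stable for $H$.*

*Proof* (i) Lemma 3.1(i) gives $x\in\mathbb S(J)$. For $r>0$, there is an open neighborhood $\mathcal U$ of $J$ such that $\mathbb S(G)$ meets $B(x,r)$ for all $G\in\mathcal U\cap\mathcal A$. Weak compactness of the ball and Lemma 3.1(i) extend this to every $G\in\mathcal U$.

(ii) Local minimizers of convex problems are global. Hence two costs that agree on an open set have the same solutions in that set.

We may assume that $H=J$ on $B(x,2\rho)$. Given $H_n\to H$, put
$$\delta_n=\sup_{B(x,2\rho)}|H_n-J|,\qquad J_n=\max\{J-\delta_n,\ H_n^{x,\rho}\}.$$
Then $\delta_n\to0$ and $J_n=H_n$ on $B(x,\rho)$.

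Let $\ell$ be an affine function supporting $H_n$ at $z\in B(x,\rho)$. The convex function $J-\ell$ is at least $-\delta_n$ on $B(z,\rho)$ and at most $\delta_n$ at $z$. Convexity along rays from $z$ gives $(J-\ell)(y)\ge-\delta_n(1+2\|y-z\|/\rho)$ for all $y$. Therefore
$$J(y)-\delta_n\le J_n(y)\le J(y)+\delta_n(3+2\|y-x\|/\rho),$$
and $J_n\to J$. By stability, there are $x_n\in\mathbb S(J_n)$ with $x_n\to x$. For large $n$, these points belong to $\mathbb S(H_n)$. □

**Theorem 3.1** *Under (H), there is a dense $G_\delta$ set $\mathcal G\subset\Gamma$ such that, for every $J\in\mathcal G$, Problem 1.1 is strongly well-posed in the generalized sense, $\mathbb S(J)$ is nonempty and compact, and every solution is stable. Moreover, $\mathbb S(J_n)\to\mathbb S(J)$ in the Hausdorff metric whenever $J_n\to J$ in $\Gamma$.*

*Proof* By Lemmas 2.1 and 3.1, $\Gamma_c$ is a dense $G_\delta$ set. At each of its points the problem is strongly well-posed in the generalized sense, and $\mathbb S$ is upper semicontinuous with a nonempty compact value. Apply Theorem 2.2 to $\mathbb S|_{\Gamma_c}$ to obtain $\mathcal G$. Stability follows from Lemma 3.2(i). Together with compactness and upper semicontinuity, it gives Hausdorff convergence. □

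After removing a further meager set, isolated solutions remain locally unique under generic perturbations.

**Lemma 3.3** *There is a dense $G_\delta$ set $\mathcal R\subset\mathcal G$ with the following property. If $J\in\mathcal R$ and $x$ is isolated in $\mathbb S(J)$, there are open neighborhoods $\mathcal U_0$ of $J$ and $V$ of $x$ such that every $H\in\mathcal U_0\cap\mathcal G$ has exactly one solution in $V$.*

*Proof* By paracompactness, for each $k$ there is a locally finite open cover $\mathcal V_k$ of $W$ by sets of diameter less than $1/k$. For $V\in\mathcal V_k$, let $\mathcal O_V$ be the set of $H\in\mathcal G$ with at least two solutions in $V$. By stability, it is open in $\mathcal G$.

Each compact set $\mathbb S(H)$ has a neighborhood meeting only finitely many members of $\mathcal V_k$. By upper semicontinuity, the family $\{\mathcal O_V:V\in\mathcal V_k\}$ is locally finite in $\mathcal G$. The union of the relative boundaries of its members is thus closed and nowhere dense in $\mathcal G$. Remove these unions, for all $k$, to obtain $\mathcal R$.

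For $J$ and $x$ as stated, choose $k$ and $V\in\mathcal V_k$ with $\mathbb S(J)\cap V=\{x\}$. Then $J$ lies neither in $\mathcal O_V$ nor on its boundary. Nearby members of $\mathcal G$ have at most one solution in $V$, and stability gives at least one. □

### 3.2 Isolated Solutions and Rigidity of Well-Posedness

The next definition expresses that the moving constraint can be replaced by a fixed one.

**Definition 3.1** Let $\mathcal U\subset\Gamma$ and $V\subset W$ be open. A closed set $K\subset D\cap V$ *governs Problem 1.1 on $\mathcal U\times V$* if, for every $H\in\mathcal U$:

(a) every minimizer of $\hat H$ on $K$ belongs to $\mathbb S(H)$;

(b) every solution in $V$ that is stable for $H$ is the unique minimizer of $\hat H$ on $K$.

In this case Theorem 3.1 gives
$$\mathbb S(H)\cap V=\operatorname{argmin}_K\hat H\qquad\text{for all }H\in\mathcal U\cap\mathcal G.\tag{3}$$

The following proposition is the core of the paper.

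**Proposition 3.1** *Let $\mathcal U_0$ be an open neighborhood of $J\in\mathcal G$, and let $V\subset W$ be open. Suppose that every $H\in\mathcal U_0\cap\mathcal G$ has exactly one solution in $V$.*

*Then some closed set $K$ governs Problem 1.1 on $\mathcal U\times V$, where $\mathcal U$ is an open neighborhood of $J$. If $E=0$, the set $K$ can be taken convex. If $\mathcal U_0=\Gamma$ and $V=W$, one can take $\mathcal U=\Gamma$ and $K$ convex, for any $E$.*

*Proof* Suppose that $H\in\mathcal U_0$ has a stable solution $y\in V$. Whenever $G_n\to H$ with $G_n\in\mathcal G$, the unique solutions of $G_n$ in $V$ converge to $y$. In particular,
$$\text{no member of }\mathcal U_0\text{ has two stable solutions in }V.\tag{4}$$
Let $\mathcal T$ be the set of $H\in\mathcal U_0$ that have a stable solution in $V$, and call this solution $s(H)$. Then $\mathcal U_0\cap\mathcal G\subset\mathcal T$. The map $s$ is continuous on $\mathcal T$, because each of its values is the limit of its values on the dense subset $\mathcal U_0\cap\mathcal G$.

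Choose a closed ball $B\subset V$ centered at $s(J)$, and shrink $\mathcal U_0$ so that $s(\mathcal T)\subset B$. Choose $R,r>0$ such that $B\subset B(0,R)$ and $\{H:\|H-J\|_R<4r\}\subset\mathcal U_0$. Put
$$\mathcal U_1=\{H:\|H-J\|_R<r\},\qquad\mathcal U_2=\{H:\|H-J\|_R<r/2\}.$$
Fix $\theta>0$ so small that $H+\theta\hat H\in\mathcal U_1$ for all $H\in\mathcal U_2$. In the *global case* $\mathcal U_0=\Gamma$, $V=W$, take instead $B=W$, $\mathcal U_1=\mathcal U_2=\Gamma$ and $\theta=1$.

*Step 1: a midpoint inequality.* Let $H_1,H_2\in\mathcal U_1\cap\mathcal T$, $x_i=s(H_i)$ and $\bar x=(x_1+x_2)/2$. We claim that
$$H_1(x_1)+H_2(x_2)\le H_1(\bar x)+H_2(\bar x).\tag{5}$$

Suppose not. By (1) with $t=1/2$, for small $\rho$ the functions $L_i=H_i^{x_i,\rho}$ satisfy
$$L_1(x_2)+L_2(x_1)<L_1(x_1)+L_2(x_2).$$
Thus $F=L_1-L_2$ satisfies $F(x_2)<F(x_1)$. Since $L_i\le H_i$ with equality at $x_i$, we also have $F(x_1)>-2r$ and $F(x_2)<2r$. Choose $c$ with $F(x_2)<c<F(x_1)$ and $|c|<2r$, and set
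$$H=\max\{J-3r,\ L_1,\ L_2+c\}.$$
Then $\|H-J\|_R\le3r$, so $H\in\mathcal U_0$. In the global case, omit the first entry of the maximum and the bound on $c$.

The function $H$ equals $H_1$ near $x_1$ and $H_2+c$ near $x_2$. By Lemma 3.2(ii), the distinct points $x_1,x_2$ are both stable for $H$. This contradicts (4) and proves (5).

*Step 2: $\Sigma\cap\mathcal U_1\subset\mathcal T$.* Let $H\in\Sigma\cap\mathcal U_1$. If $G_n\to H$ with $G_n\in\mathcal G\cap\mathcal U_1$, then $(s(G_n))$ is relatively compact by Lemma 3.1. By (5), any two cluster points $x_1,x_2$ of such sequences satisfy
$$H(x_1)+H(x_2)\le2H\big((x_1+x_2)/2\big).$$
Strict convexity forces $x_1=x_2$. All these sequences therefore converge to one point of $B$, which is stable for $H$ by Lemma 3.2(i).

*Step 3: scaling.* For $G,H\in\Sigma\cap\mathcal U_1$, put
$$\beta(G,H)=\hat H(s(G))-\hat H(s(H)).$$
Inequality (5) and convexity give
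$$\beta(G,H)+\beta(H,G)=(H-G)(s(G))-(H-G)(s(H))\ge0.\tag{6}$$

The map $H\mapsto H^*=H+\theta\hat H$ is continuous on $\Gamma$. It multiplies the total cost $\hat H$ by $1+\theta$, so it preserves solution sets. Hence a stable solution for $H^*$ is stable for $H$. For $H\in\Sigma\cap\mathcal U_2$, Step 2 and (4) now give $s(H^*)=s(H)$. Applying (6) to $G$ and $H^*$, we obtain
$$(1+\theta)\beta(G,H)+\beta(H,G)\ge0\qquad(G,H\in\Sigma\cap\mathcal U_2).\tag{7}$$

*Step 4: optimality.* We show that $\beta(G,H)\ge0$ for all $G,H\in\Sigma\cap\mathcal U_2$. This set is convex. For an integer $N\ge1$, put
$$F=H-G,\qquad G_k=G+\frac kNF,\qquad y_k=s(G_k),\qquad d_k=F(y_{k-1})-F(y_k).$$
By (6), $\beta(G_{k-1},G_k)+\beta(G_k,G_{k-1})=d_k/N\ge0$. By (7), $\beta(G_{k-1},G_k)\ge-d_k/(\theta N)$. Since $\hat H=\hat G_k+(1-k/N)F$,
$$\hat H(y_{k-1})-\hat H(y_k)=\beta(G_{k-1},G_k)+\Big(1-\frac kN\Big)d_k\ge-\frac{d_k}{\theta N}.$$
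Summing over $k=1,\dots,N$ gives
$$\beta(G,H)\ge-\frac{F(s(G))-F(s(H))}{\theta N}.$$
Letting $N\to\infty$ proves the claim.

Let $K_0$ be the closure of $s(\Sigma\cap\mathcal U_2)$. We have shown that the pair $(\mathcal U,K)=(\mathcal U_2,K_0)$ satisfies
$$s(H)\in\operatorname{argmin}_K\hat H\qquad\text{for all }H\in\Sigma\cap\mathcal U.\tag{8}$$

*Step 5: the governing set.* Let $\mathcal U\subset\mathcal U_2$ be open and $K\subset D\cap B$ be closed, and assume (8). By density and continuity, (8) extends to all $H\in\mathcal T\cap\mathcal U$.

Now let $H\in\mathcal U$ and $y\in\operatorname{argmin}_K\hat H$. The costs
$$H_n=H+n^{-1}\|\cdot-y\|+n^{-2}\|\cdot\|^2$$
converge to $H$ and belong to $\Sigma\cap\mathcal U$ for large $n$. By (8), $\|s(H_n)-y\|\le\|y\|^2/n$. Lemma 3.1(i) gives $y\in\mathbb S(H)$. If $H\in\mathcal T$, continuity also gives $y=s(H)$. Thus $K$ governs the problem on $\mathcal U\times V$. In particular, $K_0$ governs it on $\mathcal U_2\times V$.

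*Step 6: convexity when $E=0$.* By continuity of $s$, choose an open neighborhood $\mathcal U$ of $J$, contained in $\{H:\|H-J\|_R<r/4\}$, such that $\beta(G,H)<r/4$ for all $G,H\in\Sigma\cap\mathcal U$.

Take such $G,H$, with $H$ Gâteaux differentiable, and write $x=s(H)$ and $y=s(G)$. The cost $\tilde H=\max\{H-r/4,H^{x,\rho}\}$ lies in $\mathcal U_2$ and equals $H$ near $x$. Hence $x$ is stable for $\tilde H$, and Step 5 gives $H(x)\le\tilde H(y)$. Since $H(y)-r/4<H(x)$, this means that $H(x)\le H^{x,\rho}(y)$. Letting $\rho\downarrow0$ and then $t\downarrow0$ in (1), we get
$$\langle\nabla H(x),y-x\rangle\ge0.$$
Consequently $s(H)$ minimizes $H$ on the closed convex hull $K$ of $s(\Sigma\cap\mathcal U)$. Lemma 2.1 and continuity extend this to every $H\in\Sigma\cap\mathcal U$. Step 5 now applies to $(\mathcal U,K)$.

*Step 7: convexity in the global case.* Let $H\in\Sigma$ be Gâteaux differentiable and $x=s(H)$. The point $x$ is stable for $H^{x,\rho}$, so it minimizes $E+H^{x,\rho}$ on $K_0$. By (1),
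$$E(y)-E(x)+\langle\nabla H(x),y-x\rangle\ge0\qquad(y\in K_0).\tag{9}$$

Let $p=\sum_i\lambda_iy_i$ be a convex combination of points of $K_0$. Take $H_n=n\|\cdot-p\|^2+\|\cdot\|^2$ and $x_n=s(H_n)\in K_0$. Averaging (9) over the $y_i$ and using convexity of $H_n$ gives
$$n\|x_n-p\|^2+\|x_n\|^2+E(x_n)\le\|p\|^2+\sum_i\lambda_iE(y_i).$$
Since $\|\cdot\|^2+E$ is bounded below, $x_n\to p$. Thus $p\in K_0$, and $K_0$ is convex. □

**Theorem 3.2** (Structure of isolated solutions) *Assume (H), and let $J$ belong to the dense $G_\delta$ set $\mathcal R$. A solution $x\in\mathbb S(J)$ is isolated if and only if a closed set $K$ governs Problem 1.1 on some neighborhood $\mathcal U\times V$ of $(J,x)$. If $E=0$, the set $K$ can be taken convex.*

*Proof* Necessity follows from Lemma 3.3 and Proposition 3.1. Conversely, all solutions for $J$ are stable, so Definition 3.1(b) allows only one of them in $V$. □

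In particular, if $J\in\mathcal R$ has exactly $k<\infty$ solutions, then for all nearby $H\in\mathcal G$ the solution set consists of the minimizers of $\hat H$ over $k$ fixed sets. This follows from (3) and Theorem 3.1.

**Theorem 3.3** (Rigidity of well-posedness) *Under (H), and for any fixed $E\in\Gamma$, the following are equivalent.*

*(a) Problem 1.1 has exactly one solution for a dense set of $J\in\Gamma$.*

*(b) Problem 1.1 is strongly well-posed for a residual set of $J\in\Gamma$.*

*(c) There is a nonempty closed convex set $K\subset D$ such that $\mathbb S(J)=\operatorname{argmin}_K\hat J$ for a residual set of $J\in\Gamma$.*

*If they hold, $K$ can be chosen so that*
$$x\in C(x)\quad\text{and}\quad N_K(x)\subset N_{C(x)}(x)\qquad\text{for every }x\in K.\tag{10}$$
*Then, for every operator $A:W\to W^*$, each solution of the variational inequality $0\in A(x)+N_K(x)$ solves the quasi-variational inequality $0\in A(x)+N_{C(x)}(x)$.*

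*Proof* Assume (a). Stability shows that every $J\in\mathcal G$ has exactly one solution. Theorem 3.1 gives (b), and the global case of Proposition 3.1, together with (3), gives (c). Clearly (b) implies (a).

Assume that (c) holds on a residual set $\mathcal A$. Let $J\in\mathcal A\cap\mathcal G$ and $x\in\mathbb S(J)$. Choose $G_n\in\mathcal A$ within $n^{-2}$ of $J+n^{-1}\|\cdot-x\|$ on $B(0,n)$. By Theorem 3.1, the sets $\mathbb S(G_n)$ converge to $\mathbb S(J)$, so they eventually lie in a fixed ball. Their points minimize $\hat G_n$ on $K$, and comparison with $x$ gives $\mathbb S(G_n)\subset B(x,2/n)$ for large $n$. Thus $\mathbb S(J)=\{x\}$, which proves (a).

Finally, let $K$ govern the problem on $\Gamma\times W$. Take $x\in K$, $\zeta\in N_K(x)$ and $\xi\in\partial E(x)$. For every $n$, the point $x$ minimizes $E-\xi-n\zeta$ on $K$. By Definition 3.1(a), it lies in $C(x)$ and minimizes the same function there. Dividing by $n$ and letting $n\to\infty$ gives (10). □

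**Remark 3.1** The equality in (c) need not hold for all costs. Let $D=W=\mathbb R^2$, $E=0$, $e=(1,0)$, and
$$C(x)=\{y:\ y_1\le\max\{0,1-2\|x-e\|\}\}.$$
The solutions are the minimizers of $J$ on $K=\{y_1\le0\}$, together with $e$ when $e$ minimizes $J$ on $\{y_1\le1\}$. The latter occurs for a nonempty, closed, nowhere dense set of costs.

**Remark 3.2** Even under (a)–(c), the iterations proposed in [20] can fail. Take $W=\mathbb R$, $D=[0,1]$, $C(x)=[0,1-x]$ and $E=0$, so that (c) holds with $K=[0,1/2]$. For $J(x)=(x-2)^2$ the only solution is $1/2$. Yet the iteration $x_{n+1}=\operatorname{argmin}_{C(x_n)}J$ started at $0$ alternates between $0$ and $1$, and adding the regularizer $\varepsilon_nJ$ changes nothing. Theorems 3.5 and 3.6 of [20] therefore need additional assumptions. We do not use them.

### 3.3 Smooth Constraints and Implicit Obstacle Problems

Theorem 3.2 turns the existence of an isolated solution into a condition on $C$. We begin with a single smooth constraint.

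**Corollary 3.1** *Let $D=W$ be a Hilbert space and $E=0$. Suppose that $C(x)=\{y:g(x,y)\le0\}$ satisfies (H), where $g$ is $C^1$ and convex in $y$, and $\nabla_yg(x,x)\ne0$ whenever $g(x,x)=0$. If $J\in\mathcal R$ and $x$ is an isolated solution, then either $x$ minimizes $J$ on $W$, or $\nabla_xg(x,x)$ is a multiple of $\nabla_yg(x,x)$.*

*Proof* Take $\mathcal U$ and a convex set $K$ from Theorem 3.2, and choose $\zeta\in N_K(x)\cap(-\partial J(x))$. If $\zeta=0$, the first alternative holds. Assume that $\zeta\ne0$.

Fix a small $\eta>0$. If $\zeta'\in N_K(x')$ and $(x',\zeta')$ is close enough to $(x,\zeta)$, the cost
$$\max\{J-\eta,\ J(x)-\langle\zeta',\cdot-x'\rangle\}$$
lies in $\mathcal U$, equals its affine entry near $x'$, and is minimized on $K$ at $x'$. By Definition 3.1(a), $\zeta'\in N_{C(x')}(x')$. Hence $g(x',x')=0$, and $\zeta'$ is a positive multiple of $\nabla_yg(x',x')$.

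Let $v\perp\zeta$ have small norm, and let $P_K$ be the metric projection. For $0<t\le1$, put
$$x_t=P_K(x+t\zeta+tv),\qquad d_t=(x_t-x)/t,\qquad\zeta_t=\zeta+v-d_t\in N_K(x_t).$$
Since $P_K(x+t\zeta)=x$, we have $\|d_t\|\le\|v\|$. The preceding paragraph therefore applies to $(x_t,\zeta_t)$. Along a sequence $t\downarrow0$, we get $\zeta_t\to\lambda\zeta$ with $\lambda>0$, and so $d_t\to v+(1-\lambda)\zeta$.

The inequalities $\langle\zeta,d_t\rangle\le0\le\langle\zeta_t,d_t\rangle$ force $\lambda=1$. Differentiating $g(x_t,x_t)=0$ now gives $\langle\nabla_xg(x,x),v\rangle=0$. As $v\perp\zeta$ was arbitrary, the second alternative holds. □

For instance, let $C(x)=\{y\in\mathbb R^2:y_1\le\varepsilon\arctan x_2\}$ with $\varepsilon\ne0$. For a generic cost, only an unconstrained minimizer can be an isolated solution.

For obstacle problems we use the following setting.

**(O)** $D=W$ is a Hilbert space, $E=\frac\kappa2\|\cdot\|^2$ with $\kappa\ge0$, and $C(x)=m(x)+Q$. Here $Q$ is a closed convex cone. The map $m:W\to W$ has bounded range, has Lipschitz constant less than $1$, and is completely continuous, that is, it maps weakly convergent sequences to strongly convergent ones.

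Condition (O) implies (H). The map $X=(I-m)^{-1}$ is a Lipschitz homeomorphism of $W$. Put $M=m\circ X=X-I$, and for $v\in W$ write
$$z(v)=P_Qv,\qquad\zeta(v)=v-P_Qv,\qquad x(v)=X(z(v)).$$
The pairs $(x(v),\zeta(v))$ are exactly the pairs $(x,\zeta)$ with $x\in C(x)$ and $\zeta\in N_{C(x)}(x)$.

If the total cost is a positive multiple of $\|\cdot-c\|^2$, up to a constant, then the solutions are the fixed points of the contraction
$$y\mapsto c-(I-P_Q)(c-m(y)).\tag{11}$$
In particular, for $\kappa>0$ the problem has exactly one solution for every linear $J$.

**Lemma 3.4** *Under (O), suppose that some $J\in\mathcal R$ has an isolated solution. Then there is an open ball $O\subset W$ such that*
$$\langle\zeta(v),M(z(v'))-M(z(v))\rangle=0\quad\text{whenever }v,v'\in O\text{ and }\zeta(v)=\zeta(v').\tag{12}$$

*Proof* Let $x_0$ be the isolated solution, and take $\mathcal U,V,K$ from Theorem 3.2. The optimality condition provides $v_0$ with $x(v_0)=x_0$ and $-\zeta(v_0)-\kappa x_0\in\partial J(x_0)$. For $\gamma>0$, define
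$$q_v(y)=J(x_0)-\langle\zeta(v)+\kappa x(v),y-x(v)\rangle+\frac\gamma2\|y-x(v)\|^2.$$
Up to a constant, $\hat q_v(y)$ equals $-\langle\zeta(v),y-x(v)\rangle+\frac{\kappa+\gamma}2\|y-x(v)\|^2$. By (11), $\mathbb S(q_v)=\{x(v)\}$. Since $q_v\in\Sigma$, Lemma 3.1 shows that this solution is stable.

Fix $R,\eta>0$ with $\{H:\|H-J\|_R\le\eta\}\subset\mathcal U$. Choose $\gamma$ and an open ball $O$ around $v_0$ so small that, for all $v,v'\in O$,
$$x(v)\in V,\qquad q_v\le J+\eta\ \text{ on }B(0,R),\qquad q_v(x(v'))>J(x(v'))-\eta.$$
Then $H_v=\max\{J-\eta,q_v\}$ lies in $\mathcal U$ and equals $q_v$ near every $x(v')$. By Lemma 3.2(ii) and Definition 3.1(b), $x(v)$ belongs to $K$ and minimizes $\hat H_v$ there. Comparison with $x(v')\in K$ gives
$$\langle\zeta(v),x(v')-x(v)\rangle\le\frac{\kappa+\gamma}2\|x(v')-x(v)\|^2\qquad(v,v'\in O).\tag{13}$$

If $\zeta(v)=\zeta(v')=\zeta$, then $\zeta(\cdot)$ is constant on the segment $[v,v']$. Divide this segment into $N$ equal parts and apply (13) to each part in both directions. Since $x(\cdot)$ is Lipschitz, summing and letting $N\to\infty$ gives $\langle\zeta,x(v')-x(v)\rangle=0$. Finally, $\zeta$ is orthogonal to both $z(v)$ and $z(v')$, so (12) follows. □

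Let $\Omega\subset\mathbb R^n$ be a bounded domain. We call $m:H_0^1(\Omega)\to H_0^1(\Omega)$ *strictly increasing* if, whenever $x\le x'$ and $x\ne x'$, the difference $m(x')-m(x)$ is bounded below almost everywhere by a positive constant on each compact subset of $\Omega$.

**Theorem 3.4** *Assume (O) with $W=H_0^1(\Omega)$, $n\ge2$, $\|x\|^2=\int_\Omega|\nabla x|^2$ and $Q=\{z\le0\}$. If $m$ is strictly increasing, then for every $J$ in the dense $G_\delta$ set $\mathcal R$, the implicit obstacle problem*
$$x\in\operatorname{argmin}\Big\{\frac\kappa2\int_\Omega|\nabla y|^2+J(y):\ y\le m(x)\Big\}$$
*has a nonempty compact solution set without isolated points. In particular, it has uncountably many solutions.*

*Proof* The cone $Q$ has empty interior. Indeed, bounded functions are dense, and adding to one of them any positive multiple of an unbounded nonnegative function in $H_0^1(\Omega)$ gives a function outside $Q$.

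The polar cone $Q^\circ$ also has empty interior. If $B(\zeta,r)\subset Q^\circ$, then $r\|\varphi\|\le\langle\zeta,\varphi\rangle$ for all $\varphi\ge0$, so order intervals are norm bounded. This is contradicted by the functions $\omega\mapsto\varphi(\omega)\sin^2(k\omega_1)$, where $\varphi\ge0$ is a nonzero test function.

Suppose that an isolated solution exists, and let $O$ be given by Lemma 3.4. Choose $v\in O\setminus(Q\cup Q^\circ)$. Both $z=z(v)$ and $\zeta=\zeta(v)$ are nonzero. For $t<1$ close to $1$, the point $v'=tz+\zeta$ lies in $O$ and has components $tz$ and $\zeta$.

The map $X$ is injective. It is also order preserving, since $X(z)$ is the limit of the iteration $y\mapsto z+m(y)$ started at $0$. As $tz\ge z$ and $tz\ne z$, the function $M(tz)-M(z)$ is locally bounded below by positive constants. The functional $\langle\zeta,\cdot\rangle$ is nonnegative on nonnegative functions and positive on some nonnegative test function. Thus $\langle\zeta,M(tz)-M(z)\rangle>0$, contrary to (12).

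The remaining assertions follow from Theorem 3.1. □

An example is
$$m(x)=\psi+\varepsilon(-\Delta)^{-1}\arctan x,$$
where $\psi\in H_0^1(\Omega)$ and $\varepsilon$ is any positive number smaller than the first Dirichlet eigenvalue. The assumptions follow from the Poincaré inequality, Rellich's theorem and the strong maximum principle.

In $L^2$, no monotonicity of the obstacle map is needed.

**Theorem 3.5** *Assume (O) with $W=L^2(0,1)$ and $Q=\{z\le0\}$. Suppose that $m$ is not constant on any nonempty relatively open subset of $\{x:x\le m(x)\}$. Then, for every $J\in\mathcal R$, the solution set is nonempty, compact and without isolated points.*

*Proof* First, $M$ is completely continuous. If $z_k\rightharpoonup z$, every weak cluster point $y$ of the bounded sequence $(X(z_k))$ satisfies $y-m(y)=z$. Hence $X(z_k)\rightharpoonup X(z)$ and $M(z_k)\to M(z)$.

Suppose that an isolated solution exists. Let the ball $O$ of Lemma 3.4 have center $v_0$ and radius $\delta$. Here $z(v)=\min\{v,0\}$ and $\zeta(v)=\max\{v,0\}$; put $z_0=z(v_0)$ and $\zeta_0=\zeta(v_0)$.

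Let $v,v'\in O$ have the same positive part, and suppose that $z(v)$ and $z(v')$ vanish on a measurable set $A$. Apply (12) before and after adding to both $v$ and $v'$ a small positive multiple of the indicator of any measurable subset of $A$. Subtraction gives
$$M(z(v))=M(z(v'))\quad\text{a.e. on }A.\tag{14}$$

Fix $0<\tau<1/2$ with $\sqrt\tau\,\|v_0\|<\delta/4$. Let $A_k$ and $B_k$ be the sets of $\omega\in(0,1)$ for which the fractional part of $k\omega$ lies in $[0,\tau)$ and in $[\tau,2\tau)$, respectively. Their indicators converge weakly* in $L^\infty$ to $\tau$.

Take $z$ and $h$ with $z_0\le z\le0$, $h\le0$, $\|z-z_0\|<\delta/4$ and $\|h\|<\delta/4$. Put
$$z_k=z(1-\mathbf 1_{A_k}),\qquad z_k'=z_k+h\mathbf 1_{B_k},\qquad\zeta_k=\zeta_0(1-\mathbf 1_{B_k}).$$
For large $k$, the functions $z_k+\zeta_k$ and $z_k'+\zeta_k$ lie in $O$ and have positive part $\zeta_k$. By (14), $\mathbf 1_{A_k}(M(z_k')-M(z_k))=0$. Complete continuity allows us to pass to the weak limit:
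$$M((1-\tau)z+\tau h)=M((1-\tau)z).\tag{15}$$

Let $\bar z=(1-\tau)z_0$, and let $y\in Q$ satisfy $\|y-\bar z\|<\tau\delta/4$. With $z=\max\{y,\bar z\}/(1-\tau)$, both $y$ and $\bar z$ have the form $(1-\tau)z+\tau h$ for admissible $z$ and $h$. Hence (15) gives $M(y)=M(\bar z)$. Thus $M$ is constant on a relatively open subset of $Q$. Since $X$ maps $Q$ homeomorphically onto $\{x:x\le m(x)\}$, this contradicts the assumption on $m$. □

These theorems also have a consequence for smooth costs.

**Corollary 3.2** *Under the assumptions of Theorem 3.4 or 3.5, for every integer $k$ the set of $J\in\Gamma$ with at most $k$ solutions is nowhere dense. In particular, every neighborhood of $0$ in $\Gamma$ contains a convex function with Lipschitz gradient for which there are more than $k$ solutions.*

*Proof* Each $J\in\mathcal R$ has $k+1$ distinct stable solutions, so every cost near $J$ has more than $k$ solutions. In a Hilbert space, the envelopes used in Lemma 2.1 have Lipschitz gradients and are dense in $\Gamma$. □

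## 4 Conclusion

For constraint maps satisfying (H) in a reflexive Banach space, we have determined how the two notions of strong well-posedness from [20] behave for generic convex costs.

- Generalized well-posedness is always generic.
- For a generic cost, isolated solutions occur exactly where a fixed feasible set governs the problem.
- Well-posedness is generic exactly when the problem generically coincides with an ordinary convex minimization problem.
- The obstacle problems of Theorems 3.4 and 3.5 generically have uncountably many solutions, even with a fixed strongly convex energy and an arbitrarily small Lipschitz constant of the obstacle map.

These statements concern Baire category in the full space $\Gamma$. They are consistent with the uniqueness theorems of [13, 18], which also bound the Lipschitz constant of the gradient. They do not address smaller families of costs, such as local integral functionals.
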